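# Split cuts close the integrality gap of binary knapsacks in a number of rounds polylogarithmic in the data

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that $O(\log^{11}(2nK))$ rounds of split cuts suffice to derive a valid inequality for a binary knapsack set with $n$ items, provided that the weights and the coefficients of the inequality are integers of absolute value at most $K$. With $m$ such constraints, $O(m^{10}\log^{11}(2mnK))$ rounds suffice. The proof has two steps: *i*) a Fourier argument finds a useful split at every point that violates the inequality by at least $1/4$; *ii*) this split increases a convex potential of small range. Chvátal-Gomory cuts may need $\Omega(K)$ rounds on knapsacks with $n=\Theta(K)$. We also show that the dependence on the coefficients of the inequality cannot be removed. All bounds concern rounds, not the number of cuts or the running time.

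## 1 Introduction

Mixed-integer programming solvers obtain many of their cutting planes from single knapsack constraints. Exact separation over the knapsack polytope gives the best bound that such a constraint can offer, but it is expensive [1]. It is therefore important to know how much of this bound can be reached by simple rounding cuts.

Maggiorano, Gualandi, Avella and Mele [16] study this question for rank-1 Chvátal-Gomory (CG) cuts. They separate these cuts in pseudopolynomial time by enumerating a multiplier for the knapsack constraint, and they close a large part of the gap on Generalized Assignment instances. Split cuts [9], which give the same closure as mixed-integer rounding cuts [17], are stronger. In the experiments of [12], exact knapsack separation adds little to mixed-integer rounding. Neither work tells how quickly the remaining gap disappears in further rounds.

The general bounds are polynomial in the dimension. A polytope in $[0,1]^n$ has split rank at most $n$ [2], which is tight [10], and the largest Chvátal rank of such a polytope is $\Theta(n^2)$ [11, 19]. For knapsacks, the Sherali-Adams hierarchy can keep a gap close to 2 for a linear number of levels, while $O(1/\varepsilon)$ levels of the Lasserre hierarchy give a gap of $1+\varepsilon$ [14]. With a fixed number of integer variables, a number of split cuts linear in the additive gap suffices [6]. We are not aware of a polylogarithmic bound on the number of rounds for knapsacks with arbitrarily many distinct weights.

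**Our contribution.** In Section 2 we consider binary programs with $n$ variables and $m$ constraints, whose constraint and objective coefficients are integers of absolute value at most $K$. We prove that $O(m^{10}\log^{11}(2mnK))$ rounds of split cuts close the integrality gap completely (Theorem 4). For a knapsack with largest weight $a_{MAX}$, it follows that $O(\log^{11}(2na_{MAX}/\varepsilon))$ rounds approximate the knapsack polytope within a factor $1+\varepsilon$ (Corollary 5).

Section 3 gives two lower bounds. CG cuts can need exponentially more rounds than split cuts on the same knapsack (Proposition 6). A knapsack inequality with coefficients at most $K$ can have split rank $\Omega(\log K/\log\log K)$, even when $n$ and the weights are polylogarithmic in $K$ (Theorem 7). Thus, as a function of $K$, Theorem 4 is optimal up to the exponent.

Several tools come from earlier work. Theorem 2 is a transference statement in the spirit of [3]. It is proved by Fourier inversion, as are the existence results in [13, 15], and it uses dissociated sets as in [7]. Bounding a number of rounds by an entropy potential is familiar from correlation rounding [4], and convergence of split closures in the limit goes back to [18]. The new ingredients are a transference statement and a matching potential that both depend on $n$ only through $\log n$.

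## 2 Split Cuts from Binary Sets with Few Constraints

Let $N=\{1,\dots,n\}$ and $P=\{x\in[0,1]^n: Ax\le b\}$, with $A\in\mathbb Z^{m\times n}$, $b\in\mathbb Z^m$ and $m\ge1$. For a single constraint with $0<a_j\le b$, we write $KP$ for $P$ and $KP_I$ for its integer hull.

The *split closure* of a compact convex set $Q$ is
$$\bigcap_{\pi\in\mathbb Z^n,\ \pi_0\in\mathbb Z}\operatorname{conv}\{x\in Q:\ \pi x\le\pi_0\ \text{ or }\ \pi x\ge\pi_0+1\}.$$
We set $P^{[0]}=P$ and let $P^{[t+1]}$ be the split closure of $P^{[t]}$. These sets are compact and convex, and they contain $P\cap\mathbb Z^n$. The *split rank* of an inequality is the least $t$ for which it is valid for $P^{[t]}$.

Throughout this section, $cx\le c_0$ is an inequality with integer data that is valid for $P\cap\mathbb Z^n$. The integer $K\ge1$ bounds the absolute values of the entries of $A$ and $c$. We may assume that all right-hand sides lie in $[-nK-1,nK]$, since moving them to the nearest point of this interval changes none of the inequalities on the cube.

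Let $M=m+1$, and let $I$ be a set of $M$ indices disjoint from $N$. We define $s(x)\in\mathbb R^I$ as the vector formed by the $m$ numbers $b_i+1-A_ix$ and the *violation* $s_*(x)=cx-c_0$. Then $s(x)=s(0)-Bx$, where $B$ is $A$ with the row $-c$ appended. By integrality and validity,
$$\text{no } z\in\{0,1\}^n \text{ satisfies } s_i(z)>0 \text{ for all } i\in I. \tag{1}$$
Let $D=\{x\in P: s_*(x)\ge0\}$. On $D$, all entries of $s$ lie in $[0,4nK]$, and those other than $s_*$ are at least 1. We use the constants
$$\delta=\tfrac1{200},\qquad \Gamma=20MnK,\qquad L=\lceil 4M\ln\Gamma\rceil,\qquad R=10^6L^4.$$
Since $\Gamma\ge40$ and $32L\le\Gamma^4$, we have
$$L\ge\max\{30,M\},\qquad \Gamma^M\le e^{L/4},\qquad (32L)^M\le e^L. \tag{2}$$

As in [16], we start from multipliers for the constraints, but here the inequality to be derived receives one too. For a row vector $\theta\in\mathbb R^I$ and $j\in N$, let $\pi_j(\theta)$ be the integer nearest to $(\theta B)_j$, with ties rounded up. We set
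$$\xi_j(\theta)=(\theta B)_j-\pi_j(\theta)\quad(j\in N),\qquad \xi_i(\theta)=\theta_i\quad(i\in I).$$
Each function $|\xi_k|$ is even and subadditive. For a given $x\in D$, we define
$$\mu_j=\min\{x_j,1-x_j\}\quad(j\in N),\qquad \mu_i=s_i(x)+1\quad(i\in I),$$
$$W(\theta)=\sum_{k\in N\cup I}\mu_k|\xi_k(\theta)|,\qquad V(\theta)=\sum_{j\in N}\mu_j\xi_j(\theta)^2.$$
The quantity $W(\theta)$ controls how much $\pi(\theta)x$ can change under moves that are small compared with the slack of $x$ in each bound and constraint.

We first show that the rounding errors of bounded multipliers with small $V$ are detected by only $4L$ directions, however large $n$ is.

**Proposition 1.** *Let $x\in D$ and $T=\{\theta:\|\theta\|_\infty\le32L,\ V(\theta)\le2L\}$. There exist $h^1,\dots,h^{4L}\in\mathbb R^n$, with $|h^l_j|\le\mu_j$ for all $l$ and $j$, such that every $\theta\in T$ satisfies*
$$\max_l\Big|\sum_{j\in N}h^l_j\xi_j(\theta)\Big|\ \ge\ \frac1{4L}\sum_{j\in N}\mu_j|\xi_j(\theta)|-40L^3.$$

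*Proof.* In this proof $\xi(\theta)$ denotes $(\xi_j(\theta))_{j\in N}$. For $v\in\mathbb R^n$, we write $|v|_1=\sum_j\mu_j|v_j|$ and $|v|_2=(\sum_j\mu_jv_j^2)^{1/2}$.

Call a sequence $\theta^1,\dots,\theta^k\in T$ *dissociated* if every nontrivial combination with coefficients in $\{0,\pm1\}$ has maximum norm greater than $1/\Gamma$. A dissociated sequence of length $4L$ would have $16^L$ subset sums, pairwise more than $1/\Gamma$ apart, in a cube of side $256L^2$. By (2), such a cube contains at most
$$(256L^2\Gamma+1)^M\le e^{9L/4}<16^L$$
points with this property. Hence there is a maximal dissociated sequence, and its length is $k<4L$.

Let $\theta\in T$. By maximality, $\theta=\sum_l\epsilon_l\theta^l+\theta'$ with $\epsilon_l\in\{0,\pm1\}$ and $\|\theta'\|_\infty\le1/\Gamma$. Put $v=\sum_l\epsilon_l\xi(\theta^l)$. The vector $\zeta=\xi(\theta)-v-\theta'B$ is integral, and the entries of $\theta'B$ have absolute value at most $1/(20n)$. Therefore
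$$|\zeta|_1\le|\zeta|_2^2\le\big(4L\sqrt{2L}+\tfrac1{20}\big)^2\le36L^3,$$
and $|\xi(\theta)-v|_1\le37L^3$.

We apply Auerbach's lemma to the span of $\xi(\theta^1),\dots,\xi(\theta^k)$, modulo the kernel of $|\cdot|_1$. It gives at most $4L$ linear functionals $f_l$ of norm at most 1 such that $|v|_1\le\sum_l|f_l(v)|$ on this span. By the Hahn-Banach theorem, $f_l(v)=h^lv$ for a vector with $|h^l_j|\le\mu_j$. We complete the list with zero vectors. Then
$$\max_l|h^l\xi(\theta)|\ge\frac{|\xi(\theta)|_1-37L^3}{4L}-37L^3,$$
which implies the claim. □

The next theorem says that a point with violation at least $1/4$ always admits a multiplier with small $W$ that detects its fractionality. Otherwise, the point could be rounded to a binary vector contradicting (1).

**Theorem 2.** *Let $x\in D$ with $s_*(x)\ge1/4$. There exists $\theta\in\mathbb R^I$ with $W(\theta)\le R$ such that $\operatorname{dist}(\pi(\theta)x,\mathbb Z)\ge\delta$ or $V(\theta)\ge2\delta$.*

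*Proof.* Suppose that there is no such $\theta$. We write $s_i=s_i(x)\ge1/4$ and $\mathbf e(t)=\exp(2\boldsymbol\pi\sqrt{-1}\,t)$, where $\boldsymbol\pi=3.14\ldots$

*A random binary vector.* Let $h^1,\dots,h^{4L}$ be given by Proposition 1. We create $12000L^2$ groups, $3000L$ for each direction $h^l$, and assign each item independently to a uniformly random group. Each group $G$ receives an independent variable $U_G$, which is 0 with probability $3/4$ and otherwise uniform on $[-\frac12,\frac12]$. If item $j$ lies in a group $G$ with direction $h^l$, we set $p_j=x_j+U_Gh^l_j$. Since $|p_j-x_j|\le\mu_j/2$, we have $p_j\in[0,1]$ and
$$\mu_j/4\le p_j(1-p_j)\le3\mu_j/2. \tag{3}$$
Given $p$, let $Z\in\{0,1\}^n$ have independent entries with means $p_j$. Since $\pi(\theta)Z$ is an integer,
$$F(\theta):=\mathbb E\,\mathbf e\big(\theta B(Z-x)\big)=\mathbf e(-\pi(\theta)x)\ \mathbb E\,\mathbf e\Big(\sum_{j\in N}\xi_j(\theta)(Z_j-x_j)\Big).$$

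Conditionally on the assignment, the last expectation is a product of factors $f_G$, one for each group, with $|f_G|\le1$. For a group with direction $h^l$, put
$$S_G=\sum_{j\in G}h^l_j\xi_j(\theta),\qquad V_G=\sum_{j\in G}\mu_j\xi_j(\theta)^2.$$
A real random variable $X$ with mean zero satisfies $|\mathbb E\,\mathbf e(X)-1|\le2\boldsymbol\pi^2\,\mathbb EX^2$. We apply this to $\sum_{j\in G}\xi_j(\theta)(Z_j-p_j)$, given $U_G$. With (3), we obtain
$$|f_G-\psi(S_G)|\le30V_G,\quad\text{where}\quad\psi(S)=\mathbb E\,\mathbf e(U_GS)=\frac34+\frac{\sin\boldsymbol\pi S}{4\boldsymbol\pi S}. \tag{4}$$
Note that $\psi(S)\ge1/2$ for all $S$, and $\psi(S)\le0.83$ for $|S|\ge1$.

*Smoothing.* For $i\in I$, let $Y_i$ be a sum of $8L$ variables uniform on $[-s_i/(16L),s_i/(16L)]$, independent of each other and of everything else. Then $|Y_i|\le s_i/2$, and $\mathbb E\,\mathbf e(\theta Y)=\kappa(\theta)^2$, where
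$$\kappa(\theta)=\prod_{i\in I}\left(\frac{\sin(\boldsymbol\pi\theta_is_i/(8L))}{\boldsymbol\pi\theta_is_i/(8L)}\right)^{4L}\in[0,1].$$
The function $\kappa$ is the Fourier transform of the analogous vector with $4L$ summands in each coordinate. Its integral is the density of that vector at 0, so
$$\int\kappa\le\prod_{i\in I}(8L/s_i)\le(32L)^M\le e^L.$$

By Fourier inversion, the density of $X=B(Z-x)+Y$ at 0 equals
$$\int_{\mathbb R^I}\kappa(\theta)^2\operatorname{Re}F(\theta)\,d\theta. \tag{5}$$
If (5) is positive, some $z\in\{0,1\}^n$ satisfies $|(B(z-x))_i|\le s_i/2$ for all $i\in I$. Then $s_i(z)\ge s_i/2>0$ for all $i$, contradicting (1). It remains to prove that (5) is positive.

*Multipliers with $W(\theta)\le R$.* By our assumption, $V(\theta)<2\delta$ and $\operatorname{dist}(\pi(\theta)x,\mathbb Z)<\delta$. By (4), $f_G=\psi(S_G)(1+\epsilon_G)$ with $|\epsilon_G|\le60V_G<1$, so $|\arg f_G|\le120V_G$. For every assignment, the argument of $\mathbf e(-\pi(\theta)x)\prod_Gf_G$ therefore has absolute value at most $(240+2\boldsymbol\pi)\delta<\boldsymbol\pi/2$. Hence $\operatorname{Re}F(\theta)\ge0$.

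If $\|\theta\|_\infty\le1/\Gamma$, then $W(\theta)\le1$. Also $|\theta X|\le3/20$, because $\|X\|_\infty\le3nK$. On this cube the integrand, which equals $\mathbb E\cos(2\boldsymbol\pi\theta X)$, is at least $1/2$. The multipliers with $W(\theta)\le R$ thus contribute at least $\frac12(2/\Gamma)^M\ge e^{-L}$ to (5).

*Multipliers with $W(\theta)>R$.* We show that $\kappa(\theta)|F(\theta)|\le2e^{-4L}$, considering three cases.

(i) Suppose $s_i|\theta_i|\ge8L$ for some $i\in I$. Then $\kappa(\theta)\le\boldsymbol\pi^{-4L}\le e^{-4L}$.

(ii) Suppose $V(\theta)\ge2L$. Given $p$, we have
$$|\mathbb E\,\mathbf e(\xi_jZ_j)|^2=1-4p_j(1-p_j)\sin^2(\boldsymbol\pi\xi_j)\le\exp(-4\mu_j\xi_j^2),$$
by (3) and $|\xi_j|\le1/2$. Hence $|F(\theta)|\le e^{-2V(\theta)}\le e^{-4L}$.

(iii) Suppose neither (i) nor (ii) holds. Then $\theta\in T$. Since $\mu_i\le5s_i$, the indices in $I$ contribute at most $40L^2$ to $W(\theta)$. Proposition 1 gives an $l$ with $|\sum_jh^l_j\xi_j(\theta)|\ge10^5L^3$. Each group $G$ with this direction has $|\mathbb ES_G|\ge8L$.

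As $\sum_j(h^l_j\xi_j(\theta))^2\le V(\theta)<2L$, Hoeffding's inequality gives $\Pr(|S_G-\mathbb ES_G|\ge3L)\le2e^{-9L}$. Except with probability $6000Le^{-9L}\le e^{-4L}$, all $3000L$ of these groups therefore have $|S_G|\ge1$. Fewer than $2000L$ groups have $V_G>10^{-3}$. By (4), at least $1000L$ factors then satisfy $|f_G|\le0.86$. Hence
$$|F(\theta)|\le e^{-4L}+0.86^{1000L}\le2e^{-4L}.$$

The multipliers with $W(\theta)>R$ contribute at most $2e^{-4L}\int\kappa\le2e^{-3L}$ in absolute value. Thus (5) is at least $e^{-L}-2e^{-3L}>0$. □

Theorem 2 leads to a split that is violated at $x$, but the points produced by that split may be fractional in other directions. To measure progress, we use the volume of the set of multipliers with small $W$, after replacing the weights $\mu_k$ by entropies. For $x\in D$, let
$$\eta_j(x)=-x_j\ln x_j-(1-x_j)\ln(1-x_j)\quad(j\in N),\qquad\eta_i(x)=\mu_i\ln(\Gamma/\mu_i)\quad(i\in I).$$
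All these functions are concave in $x$. With $\tau=2LR$, we define
$$E_x(\theta)=\sum_{k\in N\cup I}\eta_k(x)|\xi_k(\theta)|,\qquad\Phi(x)=\ln\left((\Gamma/\tau)^M\int_{\mathbb R^I}e^{-E_x(\theta)/\tau}\,d\theta\right).$$
We also set $g=\delta^3/(4\tau R)=\Theta(L^{-9})$.

**Proposition 3.** *The function $\Phi$ is continuous and convex on $D$, with values in $[0,L]$. If $x\in D$ and $s_*(x)\ge1/4$, there exists $\pi\in\mathbb Z^n$ with $\operatorname{dist}(\pi x,\mathbb Z)\ge\delta$ and the following property. Whenever $x=(1-f)x^0+fx^1$ with $x^0,x^1\in D$, $\pi x^0=\lfloor\pi x\rfloor$ and $\pi x^1=\lceil\pi x\rceil$, we have*
$$(1-f)\Phi(x^0)+f\Phi(x^1)\ge\Phi(x)+g.$$

*Proof.* For $i\in I$ we have $1\le\eta_i\le\Gamma$. For $j\in N$ we have $0\le\eta_j\le1$ and $|\xi_j(\theta)|\le K\|\theta\|_1$. Hence $\|\theta\|_1\le E_x(\theta)\le2\Gamma\|\theta\|_1$. This gives $0\le\Phi\le M\ln(2\Gamma)\le L$, and continuity follows by dominated convergence.

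Fix $x\in D$. Let $\nu$ be the probability density proportional to $e^{-E_x/\tau}$, and put $\ell_k=\int|\xi_k|\,\nu$. For $x'\in D$, Jensen's inequality gives
$$\Phi(x')-\Phi(x)=\ln\int e^{(E_x-E_{x'})/\tau}\nu\ \ge\ \frac1\tau\sum_k\ell_k\big(\eta_k(x)-\eta_k(x')\big). \tag{6}$$
Since the $\eta_k$ are concave, averaging (6) over a convex combination equal to $x$ shows that $\Phi$ is convex.

We now make this quantitative. Let $x=(1-f)x^0+fx^1$ with $0<f<1$ and $x^0,x^1\in D$. Let $d=x^1-x^0$, and set $d_i=(Bd)_i$ for $i\in I$. If $\mu_j=0$ then $d_j=0$, and such indices are omitted below.

For $y=(1-f)y^0+fy^1>0$ with $y^0,y^1\ge0$, Pinsker's inequality for the distributions $((1-f)y^0/y,\ fy^1/y)$ and $(1-f,f)$ gives
$$(1-f)y^0\ln y^0+fy^1\ln y^1-y\ln y\ \ge\ \frac{\big(2f(1-f)(y^1-y^0)\big)^2}{2y}.$$
We apply this to $s_i+1$ for $i\in I$. For $j\in N$, we apply it to whichever of the two affine functions $x_j$ and $1-x_j$ equals $\mu_j$ at $x$. The remaining term of each $\eta_k$ is concave. If $\delta\le f\le1-\delta$, then $2f(1-f)\ge\delta$, and (6) yields
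$$(1-f)\Phi(x^0)+f\Phi(x^1)-\Phi(x)\ge\frac{\delta^2}{2\tau}\|d\|_x^2,\quad\text{where}\quad\|d\|_x^2=\sum_k\frac{\ell_kd_k^2}{\mu_k}. \tag{7}$$

Now let $s_*(x)\ge1/4$, and take $\theta$ from Theorem 2. For $j\in N$,
$$\eta_j\le\mu_j\ln(1/\mu_j)+\mu_j\le\mu_j\ln\Gamma+1/\Gamma,$$
and for $i\in I$ we have $\eta_i\le\mu_i\ln\Gamma$. Hence $E_x(\theta)\le LW(\theta)+1\le\tau$. By subadditivity of $E_x$, it follows that $\nu(\varphi-\theta)\le e\,\nu(\varphi)$ for all $\varphi$. Integrating $|\xi_k(\theta)|\le|\xi_k(\varphi)|+|\xi_k(\varphi+\theta)|$ against $\nu(\varphi)$ gives
$$|\xi_k(\theta)|\le(1+e)\ell_k\le4\ell_k\qquad\forall k\in N\cup I. \tag{8}$$
We choose $\pi$ according to the two alternatives of Theorem 2.

(i) If $\operatorname{dist}(\pi(\theta)x,\mathbb Z)\ge\delta$, we take $\pi=\pi(\theta)$. Since $\pi d=\sum_{i\in I}\xi_i(\theta)d_i-\sum_{j\in N}\xi_j(\theta)d_j$, the Cauchy-Schwarz inequality and (8) give
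$$(\pi d)^2\le W(\theta)\sum_k\frac{|\xi_k(\theta)|d_k^2}{\mu_k}\le4R\,\|d\|_x^2.$$

(ii) Otherwise $V(\theta)\ge2\delta$. The items with $|\xi_j(\theta)|<\delta/R$ contribute at most $\delta$ to $V(\theta)$. The other items therefore have $\sum_j\mu_j\ge\delta$. Let $J$ be a minimal set of these items with $\sum_{j\in J}\mu_j\ge\delta$. Either $J$ is a singleton or this sum is below $2\delta$, so the sum is at most $1/2$.

For $j\in J$, put $\pi_j=1$ if $x_j\le1/2$ and $\pi_j=-1$ otherwise. Put $\pi_j=0$ outside $J$. Then $\operatorname{dist}(\pi x,\mathbb Z)=\sum_{j\in J}\mu_j\ge\delta$. By (8), $\ell_j\ge\delta/(4R)$ on $J$, so
$$(\pi d)^2\le\Big(\sum_{j\in J}\frac{\mu_j}{\ell_j}\Big)\|d\|_x^2\le\frac{2R}\delta\|d\|_x^2.$$

In both cases $\pi$ depends only on $x$. For a decomposition as in the statement, $\pi d=1$ and $\delta\le f\le1-\delta$. Hence $\|d\|_x^2\ge\delta/(2R)$, and (7) gives the claim. □

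We can now prove our main result.

**Theorem 4.** *Let $P=\{x\in[0,1]^n:Ax\le b\}$ with $A\in\mathbb Z^{m\times n}$ and $b\in\mathbb Z^m$. Let $cx\le c_0$, with $c\in\mathbb Z^n$ and $c_0\in\mathbb Z$, be valid for $P\cap\mathbb Z^n$. If all entries of $A$ and $c$ have absolute value at most $K$, then $cx\le c_0$ has split rank $O(m^{10}\log^{11}(2mnK))$.*

*Proof.* Suppose that the largest violation on $P^{[t_0]}$ is $H\ge1$. We show that it is at most $H/2$ after $O(L^{10})$ further rounds. Consider the convex function
$$\Psi(x)=\Big(\frac{s_*(x)}H\Big)^2+\frac{\Phi(x)}{8L},$$
and let $\Psi_t$ be its maximum on $P^{[t]}\cap D$. Then $\Psi_{t_0}\le9/8$.

Let $t\ge t_0$, and suppose that the largest violation on $P^{[t+1]}$ exceeds $H/2$. Then $\Psi_{t+1}\ge1/4$. A maximizer $x$ satisfies $(s_*(x)/H)^2\ge1/8$, so $s_*(x)\ge1/4$. Take $\pi$ from Proposition 3.

Since $x\in P^{[t+1]}$, it lies on a segment in $P^{[t]}$ that meets both sides of the split $(\pi,\lfloor\pi x\rfloor)$. After shortening this segment, we have $x=(1-f)x^0+fx^1$ with $x^0,x^1\in P^{[t]}$, $\pi x^0=\lfloor\pi x\rfloor$ and $\pi x^1=\lceil\pi x\rceil$. Both weights are at least $\delta$. We consider two cases.

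(i) If $x^0,x^1\in D$, Proposition 3 gives $\Psi_t\ge\Psi(x)+g/(8L)$.

(ii) Otherwise, exactly one endpoint has negative violation. We move it towards $x$ until its violation is zero, which increases its weight. Both endpoints now lie in $P^{[t]}\cap D$, and the variance of $s_*/H$ in this convex combination is at least $\delta(s_*(x)/H)^2\ge\delta/8$. Since $\Phi$ is convex, $\Psi_t\ge\Psi(x)+\delta/8$.

In both cases $\Psi_{t+1}\le\Psi_t-g/(8L)$. This can happen for at most $7L/g=O(L^{10})$ consecutive rounds.

The initial violation is at most $4nK$. After $O(L^{10}\log(2nK))$ rounds, every remaining point therefore satisfies $cx<c_0+1$. One more round, which includes the split $(c,c_0)$, gives $cx\le c_0$. Finally, $L=O(m\log(2mnK))$. □

For example, a cover inequality strengthened by sequential up-lifting has integer coefficients at most $n$, so its split rank is $O(\log^{11}(2na_{MAX}))$. Arbitrary objectives are handled by rounding.

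**Corollary 5.** *For every binary knapsack set with integer data and every $0<\varepsilon<1$, there is $t=O(\log^{11}(2na_{MAX}/\varepsilon))$ such that $KP^{[t]}\subseteq(1+\varepsilon)KP_I$.*

*Proof.* Since $KP_I$ is down-closed in $\mathbb R^n_+$, it suffices to consider objectives $p\ge0$ with $\max_jp_j=1$. The integer optimum $z^*$ is at least 1, because every item fits. Put $c_j=\lceil np_j/\varepsilon\rceil$, and take $t$ from Theorem 4 with $K=\max\{a_{MAX},\lceil n/\varepsilon\rceil\}$. For $x\in KP^{[t]}$,
$$px\le\frac\varepsilon n\,cx\le\frac\varepsilon n\max_{z\in KP_I}cz\le z^*+\varepsilon\le(1+\varepsilon)z^*.\qquad\square$$

## 3 Lower Bounds

Neither Theorem 4 nor Corollary 5 holds for CG cuts. The following example uses the standard technique of moving a fractional point slightly in each round [8, 19]. We denote the $t$-th CG closure by $KP^t$.

**Proposition 6.** *For the knapsack constraint $16q\,x_0+\sum_{j=1}^{4q}x_j\le17q$, the inequality $4q\,x_0+\sum_{j=1}^{4q}x_j\le5q$ is valid for $KP_I$. For $t\le q$, the maximum of its left-hand side over $KP^t$ is at least $7q-4t$. Hence its Chvátal rank is at least $q/2$, while its split rank is $O(\log^{11}(2q))$.*

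*Proof.* Validity follows by considering $x_0=0$ and $x_0=1$. Let $x(\lambda)=(3/4,\lambda,\dots,\lambda)$, so that $x(1)\in KP$. We prove by induction that $x(1-t/q)\in KP^t$ for $t\le q$.

For a down-closed polytope in the nonnegative orthant, the CG cut with normal $v$ follows from nonnegativity and the cut whose normal is the positive part of $v$. Hence all sets $KP^t$ are down-closed, and it suffices to consider cuts $vx\le\lfloor v_*\rfloor$ with $v\ge0$ integral and $vx\le v_*$ valid for $KP^t$.

If $v$ is nonzero on at most $q$ items of weight 1, its support is feasible, and the cut holds on the whole cube. Otherwise, $x(\lambda)\in KP^t$ implies $v\,x(\lambda-1/q)\le v_*-1\le\lfloor v_*\rfloor$. This completes the induction. The bound on the split rank follows from Theorem 4. □

In Theorem 4, the number $K$ also bounds the coefficients of the inequality. We show that this is necessary: the split rank of the whole knapsack polytope can be a positive power of $na_{MAX}$. The proof keeps a point slightly outside a face of the integer hull, as in the mixed-integer examples of [5, 9].

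**Theorem 7.** *For every sufficiently large $q$, there is a binary knapsack set with $O(q^2)$ items and weights $O(q^{10})$ that has a valid inequality with integer coefficients of absolute value $2^{O(q)}$ and split rank $\Omega(q/\log q)$.*

*Proof.* There are $O(q^8)$ nonzero sums of at most eight numbers from $\{\pm2^0,\dots,\pm2^q\}$, with repetitions allowed. Each has at most $q+3$ prime factors. For large $q$, some prime $p\le q^{10}$ therefore divides none of them.

The *types* are the following pairs $(\alpha,\beta)$:
$$(0,0),\qquad\pm(p,0),\qquad\pm v_i\ \text{ with }\ v_i=(2^i\bmod p,\ 2^i),\quad0\le i\le q.$$
For each type we take $2q+8$ items of weight $10p+\alpha$, and we set $b=80p$. At most eight items fit. We also regard $\alpha$ and $\beta$ as vectors indexed by the items.

Call $z\in\{0,1\}^n$ *tight* if it has eight items and weight $b$. A tight vector satisfies $\alpha z=0$. Since $\beta z\equiv\alpha z\pmod p$, the choice of $p$ gives $\beta z=0$. Consequently, the inequality
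$$\beta x+2^{q+3}\Big(\sum_jx_j-8\Big)+2^{q+3}(ax-b)\le0 \tag{9}$$
is valid for $KP_I$.

Let $J$ be a set with at least eight items of each type. Let $\Omega_J$ be the set of tight vectors supported on $J$, and let $z_J$ be their average. Every type occurs exactly twice in some member of $\Omega_J$: use $v,v,-v,-v,0,0,0,0$ for a type $v\ne0$, and $0,0,v,v,v,-v,-v,-v$ for the zero type.

Put $r=2^q\bmod p$. Let $x_J$ spread a total of $8p/(p+r)$ evenly over the items of type $v_q$ in $J$, and a total of $8r/(p+r)$ evenly over those of type $(-p,0)$. Then $x_J\in KP$, its entries sum to 8, $ax_J=b$, and $\beta x_J\ge2^{q+2}$. For $\lambda>0$, the point
$$x_J(\lambda)=z_J+\lambda(x_J-z_J)$$
thus violates (9). With $\rho=1/(44n^8)$, it suffices to prove the following claim.

*If $J$ has at least $8+2t$ items of each type and $\rho^t2^q\ge p$, then $x_J(\rho^t)\in KP^{[t]}$.*

The case $t=0$ is clear. Suppose that the claim holds for $t$ and that its hypotheses hold for $J$ and $t+1$. Put $\lambda=\rho^t$. Fix a split $(\pi,\pi_0)$, and let $C$ be the convex hull of the two parts of $KP^{[t]}$ that it leaves. We first show that $C$ contains a point
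$$x'=z'+\tfrac\lambda2(x_{J'}-z_{J'})\qquad\text{with }z'\in\operatorname{conv}\Omega_J\text{ and }J'\subseteq J. \tag{10}$$

(i) Suppose that $\pi z\notin\{\pi_0,\pi_0+1\}$ for some $z\in\Omega_J$. Let $x'$ be the midpoint of $z$ and $x_J(\lambda)$. Either $x_J(\lambda)$ or $x'$ lies outside the open strip $\pi_0<\pi x<\pi_0+1$. In both cases $x'\in C$, and (10) holds with $J'=J$.

(ii) Otherwise, $\pi$ varies by at most 1 on $\Omega_J$. Form $J'$ by deleting from each type two items, one with smallest and one with largest coefficient in $\pi$. Then $\pi$ is constant on each type in $J'$. If it were not, exchanging the two items with smallest coefficients for the two with largest coefficients would change the value of a tight vector by at least 2.

Any four types whose $\alpha$-values sum to zero give a tight vector when each is taken twice. The values of $\pi$ on such vectors in $\Omega_{J'}$ are even, so they are all equal. Let $u$ be the coefficient of the zero type in $J'$. It follows that $\pi-u$ sums to zero on each such quadruple of types.

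This applies to the quadruples $v,-v,0,0$ and $v_i,v_i,-v_{i+1},w$, where $w$ is $(0,0)$ or $(-p,0)$ as appropriate. These relations determine $\pi-u$ from its values on $v_0=(1,1)$ and $(p,0)$, and both $\alpha$ and $\beta$ satisfy them. Hence $\pi=u+\sigma\alpha+\sigma'\beta$ on $J'$, with $\sigma,\sigma'\in\frac1p\mathbb Z$. Therefore
$$\pi x_{J'}(\lambda')=8u+\sigma'\lambda'\,\beta x_{J'}.$$
This is an integer for some $\lambda'\in[\lambda/2,\lambda]$. Indeed, either $\sigma'=0$, or the expression varies on that interval by at least $\lambda2^{q+1}/p\ge1$. The point $x_{J'}(\lambda')$ belongs to $C$, and so does $z_{J'}$. Hence $x'=x_{J'}(\lambda/2)\in C$, which proves (10).

The vector $x_{J'}-x_J$ is a nonnegative combination, with total coefficient at most 8, of differences of unit vectors of the same type in $J$. Each of these is a difference of two members of $\Omega_J$. By (10),
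$$x'-x_J(\lambda/2)=\sum_{z\in\Omega_J}\omega_zz,\qquad\text{with}\quad\sum_z\omega_z=0,\quad\sum_z|\omega_z|\le11.$$
Since $|\Omega_J|\le n^8$, the point $z''=z_J-\frac{2\rho}{1-2\rho}\sum_z\omega_zz$ lies in $\operatorname{conv}\Omega_J$. Hence $C$ contains
$$2\rho x'+(1-2\rho)z''=x_J(\rho\lambda).$$
This point does not depend on the split, so it belongs to $KP^{[t+1]}$. This proves the claim. Taking $J=N$, the claim applies for all $t$ up to $\Omega(q/\log q)$. □

## 4 Concluding remarks

We have shown that, for binary programs with a fixed number of constraints and integer data, the integrality gap is closed by a number of rounds of split cuts that is polylogarithmic in the number of variables and in the largest constraint or objective coefficient. The proof needs only two kinds of splits: rounded combinations of the constraints and the objective, and splits with coefficients in $\{0,\pm1\}$.

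Each round adds all split cuts, so Theorem 4 does not give a fast cutting-plane algorithm. A direction for future research is to use the quantity $W(\theta)$ to select multipliers in separation heuristics like those of [16].

Two questions remain open. For a single constraint, the best exponent of $\log K$ in Theorem 4 lies between 1 and 11, and we have not tried to optimize it. We also do not know whether the dependence on $a_{MAX}$ can be removed from Corollary 5.
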